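# When Can Abstract Diagnosis Prove an LTL Formula with Constraints?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abstract diagnosis verifies a tccp program from a csLTL specification, which gives one formula per process and must be preserved by the declarations. A correct program can fail this test, and the user must then look for a better specification. We ask whether there is one to be found. Sometimes there is none, even for a safety property of a three-line program.

Consider programs without local variables or parameters, whose streams are observed through current values from finite sets, over a constraint system with decidable entailment. We give an algorithm that decides whether some hiding-free specification passes the test and implies a given property, and that builds one if so. The problem is EXPSPACE-complete when entailment is in EXPSPACE. With local variables and parameters it is undecidable. Both lower bounds hold for programs that are known to satisfy the property.

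## 1 Introduction

In the timed concurrent constraint language tccp [3], agents run in lockstep and communicate through a store that only grows. Comini, Titolo and Villanueva [1,2] verify such programs without building a model. The user attaches to each process p a formula S(p) of the temporal logic csLTL. The body of p is translated into a formula D_S(p), with S standing for the calls. A tableau then checks that D_S(p) → S(p) is valid.

As they observe, a failed check is only a warning, since the specification may be too weak to support an induction. In this paper we ask *whether any specification removes the warnings and implies the property of interest*. We call such a specification a *certificate*. Enumerating candidates never gives a negative answer. Nor can one start from the best specification, because csLTL formulas do not form a complete lattice [2].

Call a program *flat* if it has no local variables or parameters and sees streams only through current values from finite sets. Specifications are hiding-free, as in [1]. We obtain the following.

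| Programs | Existence of a certificate |
|---|---|
| flat, no calls in parallel with each other | guaranteed if the property holds (Proposition 1) |
| flat, no streams | can fail although the property holds (Example 2); in PSPACE (Proposition 2) |
| flat | EXPSPACE-complete, with synthesis (Theorems 3 and 4) |
| with local variables and parameters | undecidable (Theorem 5) |

Each upper bound assumes that entailment can be decided within the same space.

The closest known result is that separation of regular languages by first-order formulas is decidable [5,6,7]. Separation asks for a formula that bounds a behavior. A certificate must also be *preserved* by the program, and a program with calls in parallel does not distribute over unions. Our main step (Lemma 4) builds first-order approximations that are preserved by arbitrary monotone maps.

## 2 The abstract semantics of tccp

Fix a cylindric constraint system with entailment ⊢, join ⊗, and an inconsistent constraint ff ≠ true, which we count as finite. As in [1, Sect. 6], a stream is observed through its current value. Its finite set of values is given with the program.

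A *state* is a pair (d, κ) of a store and an assignment of current values to streams. An *atom* is either

- a finite constraint c, true when d ⊢ c, or
- an expression I ≐ v, true when κ(I) = v or d = ff.

A *trace* r is an infinite sequence of states in which each store entails the previous one. Its suffix from instant i is rⁱ. We work throughout with these sequences, which are the kind of model that the tableau of [1] builds, rather than with general conditional traces.

*Formulas* are built from atoms by Boolean connectives, ○ and 𝒰, with the usual meaning. We identify a formula with its set of traces.

A *flat program* P has one or more declarations p :– A for each process symbol p. Agents are given by

A ::= skip | tell(c) | A ∥ A | now c then A else A | ∑ᵢ ask(cᵢ) → Aᵢ | p,

where c and the cᵢ are atoms. Let S assign a formula, or any set of traces, to each process. The abstract semantics [2, Def. 3.5] is:

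- ⟦skip⟧_S = true, ⟦tell(c)⟧_S = ○c, and ⟦p⟧_S = ○S(p);
- ⟦A ∥ A′⟧_S = ⟦A⟧_S ∧ ⟦A′⟧_S;
- ⟦now c then A else A′⟧_S = (c ∧ ⟦A⟧_S) ∨ (¬c ∧ ⟦A′⟧_S);
- ⟦∑ᵢ ask(cᵢ) → Aᵢ⟧_S = □ν ∨ (ν 𝒰 ⋁ᵢ(cᵢ ∧ ○⟦Aᵢ⟧_S)), where ν = ⋀ᵢ ¬cᵢ.

D_S(p) is the disjunction of ⟦A⟧_S over the declarations p :– A. Let Beh be the greatest fixpoint of S ↦ D_S on sets of traces. It collects all behaviors that the clauses allow, terminating or not.

**Example 1.** Let z and e be two independent constraints, a trigger and an alarm. Our guiding program is

```
even :– now z then skip    else odd
odd  :– now z then tell(e) else even
main :– now z then tell(e) else (even ∥ odd)
```

The two threads are out of phase, so one of them raises the alarm when z arrives. Hence Beh(main) ⊆ □(z → ○e).

A set of words is *definable* if it is definable in first-order logic with <. A map from words to a finite set is definable if its fibers are. We use three classical facts [4].

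- **(F1)** A set of infinite words is definable iff it is expressible in LTL. The translations are effective.
- **(F2)** For each definable map F on infinite words there is N such that F(uᵏw) = F(uᵏ⁺¹w) for all u, w and k ≥ N.
- **(F3)** Call a deterministic automaton *counter-free* if q·uᵏ is eventually constant in k, for every reachable state q and word u. In such an automaton, the words leading to any given state form a definable set.

## 3 Certificates for abstract diagnosis

**Definition 1 (certificate).** A *task* consists of a program and two formulas β(p), φ(p) for each process p. A *certificate* assigns a formula S(p) to each p so that

β(p) → S(p),  D_S(p) → S(p),  S(p) → φ(p)

are valid. The task is *feasible* if these conditions can be met by arbitrary sets of traces. The program *satisfies* φ if Beh(p) ⊆ φ(p) for all p.

Usually φ(main) is the property and the other φ(p) are true. If every β(p) is the formula false, we get the *bare* test of [1]. That test accepts S(p) = false for p :– p, which is why we allow a lower bound. A task is *anchored* if every β(p) is the atom ff. By the next lemma, anchored certificates are proofs of safety properties, and definability is the only obstacle to having one.

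**Lemma 1.** *If a flat program satisfies φ, the bare and anchored tasks are feasible. If the anchored task is feasible and every φ(p) is a safety property, the program satisfies φ.*

*Proof.* A trace that starts with ff satisfies all atoms forever. It therefore satisfies every ⟦A⟧_S, provided each S(p) contains all such traces. Hence these traces lie in Beh(p), and Beh witnesses the first claim.

Let S witness feasibility of the anchored task. Let r[k] be r with the stores from instant k on replaced by ff. We show that r ∈ ⟦A⟧_Beh implies r[k] ∈ ⟦A⟧_S, by induction on k and then on A.

The case k = 0 was just seen. For k > 0, the atoms at instant 0 are unchanged and later atoms can only become true. This settles skip, tell, ∥ and now. A choice follows from the case k−1 by unfolding its clause for one instant. For a call, r¹ ∈ Beh(p) = D_Beh(p) gives r¹[k−1] ∈ D_S(p) ⊆ S(p).

Thus every prefix of a trace in Beh(p) extends to a model of φ(p), which suffices for a safety property. ∎

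**Example 2.** The guiding program has no certificate for □(z → ○e), whatever β is. Let r_k have store true for k instants and store z afterwards. If D_S → S, induction gives r₂ⱼ ∈ S(even) and r₂ⱼ₊₁ ∈ S(odd). By (F2), r_k satisfies both formulas for large k. Then r_{k+1} ∈ S(main), although it violates the property.

## 4 An automatic decision procedure for certificates

In this section programs are flat.

### 4.1 Basic rules and labels

Introduce an unknown X_p for each process, and an unknown X_A for each choice agent A and each branch A of a choice. If an agent A has no calls, let θ(A) = ⟦A⟧. Otherwise define θ(A) by the clauses of Section 2, except that θ(p) = ○X_p and, for a choice A,

θ(A) = □ν ∨ (ν ∧ ○X_A) ∨ ⋁ᵢ(cᵢ ∧ ○X_{Aᵢ}).

The *rules* are θ(A) → X_A and (β(p) ∨ ⋁_{p :– A} θ(A)) → X_p. The *goals* are X_p → φ(p) and X_A → true.

A certificate solves this system with X_A = ⟦A⟧_S. Conversely, take a solution and put S(p) = X_p. Then ⟦A⟧_S → θ(A) by induction on A, with an inner induction on the waiting time for a choice. So S is a certificate. The same holds for solutions by sets.

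We may therefore write the system as θᵢ → Xᵢ and Xᵢ → φᵢ for 1 ≤ i ≤ n. It has polynomial size, and each θᵢ is a positive Boolean combination of formulas and terms ○Xⱼ.

Let Γ consist of ff and the subformulas of the unknown-free formulas in the system. A *label* is a set a ⊆ Γ that respects the Boolean connectives and whose atoms are exactly those of Γ true in some state. We can choose that state, st(a), so that its store is the join of the constraints in a. Let Λ be the set of labels. Write a ⇝ b if

- every constraint in a is in b;
- for ○χ ∈ Γ, we have ○χ ∈ a iff χ ∈ b;
- for χ𝒰χ′ ∈ Γ, we have χ𝒰χ′ ∈ a iff χ′ ∈ a, or χ ∈ a and χ𝒰χ′ ∈ b.

A label *fulfills* the eventuality χ𝒰χ′ if it omits it or contains χ′. Let W be the set of infinite ⇝-paths that fulfill each eventuality of Γ infinitely often. The *annotation* of a trace lists the formulas of Γ true at each instant. By the usual induction on formulas [9], every annotation is in W, and every w ∈ W is the annotation of the trace st(w).

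Let L be the lattice of subsets of {1,…,n}. For ℓ ∈ L, let δ_a(ℓ) be the set of i such that θᵢ is true when formulas are evaluated by a and ○Xⱼ is read as j ∈ ℓ. The map δ_a is monotone. Put ok(a) = {i : φᵢ ∈ a}.

**Lemma 2.** *A task has a certificate iff some definable F : Λ^ω → L satisfies*

δ_a(F(w)) ⊆ F(aw) ⊆ ok(a) for all aw ∈ W.  (1)

*If the task is feasible, some map F, not necessarily definable, satisfies (1).*

*Proof.* Given a solution, F(w) = {i : st(w) ⊨ Xᵢ} satisfies (1). If the Xᵢ are formulas then F is definable, because the truth of any atom in st(a), even one outside Γ, depends only on a.

Conversely, express {w : i ∈ F(w)} in LTL by (F1). Replace each letter a by ⋀_{χ∈a} χ ∧ ⋀_{χ∈Γ∖a} ¬χ, and call the result Xᵢ. Applying (1) to annotations shows that the rules and goals are valid. ∎

**Proposition 1.** *Suppose that in each subagent A ∥ A′ at most one side contains a call. Then every feasible task has a certificate.*

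*Proof.* Each conjunction in θᵢ has unknowns on at most one side, so δ_a preserves nonempty unions. Take F satisfying (1). Let F′(w) be the union of the F(w′) over all w′ ∈ W with the same first letter as w. This map is definable. If aw ∈ W, then aw′ ∈ W for all these w′. Hence δ_a(F′(w)) = ⋃ δ_a(F(w′)) ⊆ ⋃ F(aw′) ⊆ F′(aw) ⊆ ok(a). ∎

### 4.2 Saturation and obstructions

For x in a finite semigroup, x^ω denotes its idempotent power. Let m : L → L be monotone, and call ℓ *closed* if m(ℓ) ⊆ ℓ. Intersections of closed sets are closed. Let μm be the least closed set, which is a fixpoint of m. Define

m^♯(ℓ) = the least closed set containing m^ω(ℓ).

This is a monotone map above m^ω. It describes what a formula must allow after so many repetitions of m that it has lost count.

**Lemma 3.** *We have m m^♯ = m^♯ m = m^♯. Moreover, either m^♯ = m², or m^♯ has a strictly smaller image than m.*

*Proof.* Let ℓ′ = m^♯(ℓ). The set m^ω(ℓ′) is closed and contains m^ω(ℓ). So ℓ′ ⊆ m^ω(ℓ′) ⊆ m(ℓ′) ⊆ ℓ′, which gives m m^♯ = m^♯.

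Each of m^ω(ℓ) and m^ω(m(ℓ)) is the image of the other under a power of m. They therefore lie in the same closed sets, which gives m^♯ m = m^♯.

Finally, the image of m^♯ consists of fixpoints of m. If it is the whole image of m, then m is idempotent and m^♯ = m = m². ∎

For u ∈ Λ⁺, let τ(u) = 0 if u is not a path. Otherwise let τ(u) record its first letter, its last letter, and the eventualities fulfilled by at least one of its letters. These values form a semigroup T with τ(uv) = τ(u)τ(v), in which t³ = t².

Let M be the semigroup of pairs (m,t), with m monotone and t ∈ T. Put (m,t) ≤ (m′,t′) if m ≤ m′ pointwise and t = t′. The product respects this order. For x = (m,t), write x·ℓ = m(ℓ), μx = μm and x^♯ = (m^♯,t²). By Lemma 3,

x^ω ≤ x^♯ and x x^♯ = x^♯ x = x^♯.  (2)

Let ⟨H⟩ be the closure of H ⊆ M under product and ♯. Put h(a) = (δ_a, τ(a)) and Sat = ⟨h(Λ)⟩.

**Definition 2 (obstruction).** An *obstruction* is a pair (m,s), (m′,t) of elements of Sat such that

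1. st ≠ 0, t² ≠ 0, and t fulfills every eventuality;
2. m(μm′) ⊄ ok(a), where a is the first letter of s.

### 4.3 A systematic construction of specifications

The next lemma refines the first-order approximants of [7], and its case distinction comes from [6,7,8]. An approximant only has to satisfy h(u) ≤ ρ(u). We need the letter-by-letter conditions (i) and (ii).

**Lemma 4.** *Let B be a finite nonempty alphabet, h : B⁺ → M any morphism, and R = ⟨h(B)⟩. One can construct definable maps ρ : B⁺ → R and g : B^ω → L such that, for all b ∈ B, u ∈ B⁺ and w ∈ B^ω:*

*(i) h(b) ≤ ρ(b) and h(b)ρ(u) ≤ ρ(bu);*

*(ii) h(b)·g(w) ⊆ g(bw);*

*(iii) there are x, y ∈ R and a factorization w = v₀v₁v₂… into nonempty words with h(v₀) ≤ x, h(vⱼ) ≤ y for all j ≥ 1, and g(w) ⊆ x·μy.*

*Proof.* Note that (i) implies h(u) ≤ ρ(u). We use lexicographic induction on (|R|, |B|).

**Case 1: B = {b}.** Let x = h(b), and choose N ≥ 2 with x^N = x^ω. Put ρ(bᵏ) = xᵏ for k < N and ρ(bᵏ) = x^♯ for k ≥ N. Put g(b^ω) = μx. Then (i) follows from (2). Conditions (ii) and (iii) hold, with y = x, because x·μx = μx.

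**Case 2: |B| ≥ 2 and h(b)R = R = Rh(b) for all b.** Multiplication by h(b) on either side permutes R. So h(b)^ω is an identity element of R, the same element 1 for all b.

Choose y maximal among the elements of R that are ≥ 1. By (2), h(b)^♯y ≥ y, so h(b)^♯y = y. Hence h(b)y = h(b)h(b)^♯y = y, and y = h(b)y ≥ h(b). The constant maps ρ = y and g = μy satisfy (i)–(iii), with x = y and the factorization into letters.

**Case 3: |B| ≥ 2, and for some b one of h(b)R, Rh(b) is a proper subset R′ of R.** By (2), R′ is closed under ♯ as well as under products. If R′ = h(b)R, put B₁ = {b} and B₂ = B∖{b}. Otherwise exchange the two.

Induction gives ρᵢ, gᵢ for Bᵢ. It also gives ρ′, g′ for the alphabet R′, with each letter mapped to itself.

For a nonempty word u = u′u″ with u′ ∈ B₁\* and u″ ∈ B₂\*, put val(u) = ρ₁(u′)ρ₂(u″). Here and below, factors with an empty argument are omitted. The map val satisfies (i) within B₁\*B₂\*. On {b}⁺, Case 1 produces only powers of h(b) and h(b)^♯. Therefore val maps B₁⁺B₂⁺ into R′.

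Cut a word at each place where a letter of B₂ is followed by a letter of B₁. Finite pieces lie in B₁\*B₂\*, and a piece between two cuts lies in B₁⁺B₂⁺.

*Finite words.* Put ρ(u) = val(u) if u has one piece. If its pieces are u₀,…,u_k with k ≥ 1, put

ρ(u) = val(u₀) ρ′(val(u₁)…val(u_{k−1})) val(u_k).

Prepend a letter c to u. If no new cut appears, c joins u₀, and (i) follows from (i) for val. Otherwise c is a new first piece, with val(c) ≥ h(c). If u had one piece, we are done. If it had more, u₀ now lies between two cuts, and we apply (i) for ρ′ to the letter val(u₀).

*Infinite words with infinitely many pieces u₀, u₁, ….* Put

g(w) = val(u₀)·g′(val(u₁)val(u₂)…).

The same two cases prove (ii), using (ii) for g′ when a new cut appears. For (iii), take x′, y and a factorization for val(u₁)val(u₂)…. Replace each letter by its piece, attach u₀ to the first factor, and put x = val(u₀)x′. The required inequalities follow from h(uⱼ) ≤ val(uⱼ).

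*Infinite words with finitely many cuts.* Write w = uw′ with w′ ∈ Bᵢ^ω for some i and u as short as possible. Put g(w) = ρ(u)·gᵢ(w′). If u is empty and the prepended letter c is in Bᵢ, then (ii) is inherited from gᵢ. Otherwise u becomes cu, and (ii) follows from (i). Condition (iii) is inherited from gᵢ by attaching u to the first factor.

Prepending a letter never moves an infinite word from one of these classes to the other, so (ii) holds everywhere.

It remains to check definability. The cuts, the two classes and the start of w′ are first-order definable. The value of a piece is definable by relativizing the formulas for ρ₁ and ρ₂. The formulas for ρ′ and g′ are then interpreted on the first positions of the relevant pieces. Every step is effective. ∎

### 4.4 Soundness and completeness

**Theorem 1 (soundness).** *A flat task with an obstruction has no certificate.*

*Proof.* Suppose that a definable F satisfies (1), and take N from (F2). We claim that each (m,t) ∈ Sat has a *witness*: a word u with τ(u) = t such that

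m(F(w)) ⊆ F(uw) whenever uw ∈ W.

The letter a witnesses h(a). Witnesses concatenate, since W is closed under suffixes.

Let u witness (m,t), and choose k ≥ max(N,2) with mᵏ = m^ω. Suppose that uᵏw ∈ W. Then uu is a path, so uʲw ∈ W for all j. The sets ℓⱼ = F(uʲw) satisfy m(ℓⱼ) ⊆ ℓⱼ₊₁ and ℓ_{k+1} = ℓ_k. Thus ℓ_k is closed and contains m^ω(ℓ₀), so it contains m^♯(ℓ₀). Since τ(uᵏ) = t², the word uᵏ witnesses (m,t)^♯. This proves the claim.

Now let u and v witness the two elements of an obstruction. By condition 1, uv^ω ∈ W. Since v^ω = vv^ω, the set F(v^ω) is closed for m′ and so contains μm′. Hence m(μm′) ⊆ F(uv^ω) ⊆ ok(a), contradicting condition 2. ∎

**Theorem 2 (completeness).** *A flat task without an obstruction has a certificate.*

*Proof.* Apply Lemma 4 to Λ and h, and put F = g. The first inclusion of (1) is (ii).

Let w ∈ W start with a, and take x = (m,s) and y = (m′,t) from (iii). By the definition of the order, s = τ(v₀) and t = τ(vⱼ) for all j ≥ 1. Since w ∈ W, condition 1 of Definition 2 holds. So condition 2 fails, and F(w) ⊆ m(μm′) ⊆ ok(a). Lemma 2 gives a certificate. ∎

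### 4.5 Application of the procedure

**Example 3.** In the guiding example, let b be the first label of r₀ and a that of r₁. Then a ⇝ a ⇝ b ⇝ b, and μδ_b = {even}. The powers of δ_a send {even} alternately to {odd} and {even}, and never produce main. However, δ_a^♯({even}) = {even, odd, main}, and main ∉ ok(a). So h(a)^♯, h(b) is an obstruction.

**Theorem 3.** *Suppose that entailments c₁ ⊗ … ⊗ c_k ⊢ c between finite constraints are decidable. Then one can decide whether a flat task has a certificate, and compute one if it does. If entailment is in EXPSPACE, so is the decision problem.*

*Proof.* The set Λ is computable, and hence so is Sat. Theorems 1 and 2 give the decision, and Lemmas 4 and 2 give the certificate.

An element of M takes exponential space, as do products and ♯. Since Sat may be doubly exponential, we generate its elements one at a time. Let Sat₀ be the semigroup generated by h(Λ). Let Sat_{j+1} be the semigroup generated by h(Λ) and the x^♯ with x ∈ Satⱼ. This is an increasing sequence.

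Let rk(m,t) be the size of the image of m. Every x ∈ Sat lies in Sat_{|L|−rk(x)}, by induction on its construction. Indeed, the rank of a product is at most that of each factor. By Lemma 3, x^♯ either is the product x² or has smaller rank than x.

So Sat = Sat_{|L|}. A nondeterministic procedure can generate any element of this set while keeping one partial product for each of the |L|+1 levels. Existence of an obstruction is thus in NEXPSPACE = EXPSPACE. ∎

**Proposition 2.** *For flat tasks without stream atoms, the problem is in PSPACE if entailment is.*

*Proof.* Along a cycle of ⇝ the constraints can only grow, so they are constant. By induction on formulas, the whole label is constant. Each w ∈ W therefore has the form a₁^{k₁}…aⱼ^{kⱼ}b^ω with distinct letters.

With the maps ρ from Case 1 of Lemma 4, put F(w) = ρ(a₁^{k₁})⋯ρ(aⱼ^{kⱼ})·μδ_b, and let F be empty outside W. This map is definable and satisfies the first inclusion of (1).

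Now search nondeterministically through pairs of a label and a set. Start from (b, μδ_b), where b ⇝ b and b fulfills every eventuality. From (a′,ℓ), move to (a, δ_a(ℓ)) if a ⇝ a′, or to (a′, δ_{a′}^♯(ℓ)) if a′ ⇝ a′. Reaching (a,ℓ) with ℓ ⊄ ok(a) yields an obstruction. If no such pair is reachable, F satisfies (1).

Finally, δ_a^♯(ℓ) is computable in polynomial space. Apply δ_a 2ⁿ times, which reaches the cycle through δ_a^ω(ℓ). Then iterate ℓ ↦ ℓ ∪ δ_a(ℓ). ∎

## 5 How much streams cost

We first scale up the prime-cycle construction of Cho and Huynh [11].

**Lemma 5.** *For a fixed alphabet Δ, it is EXPSPACE-hard to decide whether a deterministic automaton is counter-free, when it has state set {0,1}ᵏ and is given by its initial state and one Boolean circuit per letter.*

*Proof.* Fix a deterministic machine that decides an EXPSPACE-complete language in space 2ⁿ, and take an input of length n. Let π be the least prime above 2ⁿ. Write configurations as words of length π, so that cell i of a successor is determined by cells i−1, i, i+1.

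For 0 ≤ i < π, a word passes *test i* if

- it has the form C₀;C₁;…;C_l, where each Cⱼ consists of π cell symbols;
- cell i of C₀ is that of the initial configuration;
- cell i of each Cⱼ₊₁ is the one determined by Cⱼ;
- C_l contains the accepting state.

A word passes all tests iff it is an accepting computation.

The automaton first computes π in polynomial space, making one step per letter and ignoring the letters. Afterwards it counts the occurrences of a separator # modulo π. While the count is i, it runs test i on the current #-free segment. It enters a sink on any violation, including a # that ends a segment which has not passed.

For the test it stores the position in the current configuration, whether that configuration is the first, whether it contains the accepting state, and cells i−1, i, i+1 of the current and previous configurations. This takes polynomially many bits, and the circuits can be built in polynomial time. Long after the first phase, a state other than the sink is determined by i and the last 2π+2 letters.

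If there is an accepting computation v, then repeating v# after the first phase changes i forever. So the automaton is not counter-free.

Suppose there is none. Let q be reachable and u nonempty, and assume that no q·uʲ is the sink. For large j, this state is determined by the count. Each copy of u adds to the count the number f of separators in u.

If π does not divide f, then uu contains a factor #v# with v free of #. Since π is prime, the successive copies of v undergo every test and pass, a contradiction. So π divides f, and q·uʲ is eventually constant. ∎

**Theorem 4.** *Existence of a certificate is EXPSPACE-hard, for both bare and anchored flat tasks. This holds with one stream I over a fixed set of values, for the fixed property φ₀ = □(I ≐ ⊣ → ○e), and for programs that satisfy it. Here e is any finite constraint other than true.*

*Proof.* Take an automaton as in Lemma 5, with initial state q₀. Let it read from right to left, so that q(ε) = q₀ and q(au) = q(u)·a.

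Describe a state by its 2k *literals* lit_{j,v}, meaning "bit j is v". For each a ∈ Δ, a monotone circuit computes the literals of q·a from those of q. Arrange these circuits in layers. Level 0 consists of the literals, each other gate has two inputs on the preceding level, and all outputs are on the same level H ≥ 1.

The values of I are Δ ∪ {•, ⊣}. Write [A] for `now I ≐ • then A else tell(e)`. Each gate becomes a process:

```
G    :– [G1 ∥ G2]                   if G = G1 ∧ G2
G    :– [G1]   and   G :– [G2]      if G = G1 ∨ G2
main :– [lit_{j,0} ∥ lit_{j,1}]     for each j
```

The process lit_{j,v} inspects the current value of I by nested conditionals. On a ∈ Δ, it calls output (j,v) of the circuit for a. On ⊣, it skips if bit j of q₀ is v. In all other cases it tells e.

Call a trace *bad* if it violates φ₀. Its *input* is the word of values of I before the first ⊣. Up to and including that instant, the stores are consistent and ○e is false.

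Put code(a₁…a_m) = a₁•^H…a_m•^H. For a gate G on level l ≥ 0, let E(G) be the set of bad traces with an input •ˡcode(u) such that G evaluates to 1 on q(u). Let E(main) be empty.

Inspection of the declarations gives the following.

(∗) On a bad trace r, D_S depends on S only if the input is nonempty, and then only through the bad trace r¹. If the input is empty or S agrees with E on r¹, then D_S agrees with E on r.

By induction on the input, Beh agrees with E on bad traces, so the program satisfies φ₀. The same induction and monotonicity show that every S with D_S → S contains E.

Suppose that the automaton is counter-free. By (F3) and reversal, the map u ↦ q(u) is definable. So is the set of inputs of each E(G): check the spacing of the symbols • and relativize to the letters of Δ. By (F1), each E(p) is given by a formula. By (∗), S(p) = φ₀ ∨ E(p) is an anchored certificate, and hence also a bare one.

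Suppose that it is not counter-free, and let S be formulas with D_S → S. There are u, v with q(uⁱv) ≠ q(uⁱ⁺¹v) for all i. Let rᵢ have the constant store true, with I spelling code(uⁱv)⊣^ω. By (F2), for large i the traces rᵢ and rᵢ₊₁ satisfy the same formulas S(p).

The two states differ in some bit j, so rᵢ satisfies both S(lit_{j,0}) and S(lit_{j,1}). Prepending • gives a bad trace in S(main). So there is no certificate. ∎

## 6 How local variables change the answer

We now admit parameters and hiding, over the constraint system of *signals*. A store is either ff or a set of variables that have *fired*. Let time(x) be the first instant at which x is entailed.

The formula S(p(x̄)) mentions the parameters x̄ and two global signals z, e, and it is renamed at each call. A trace satisfies ⟦∃x A⟧_S if some trace that differs from it only in the firing of x satisfies ⟦A⟧_S. In the spirit of the self-sufficiency condition of [1], one may also require that the hidden x does not fire at instant 0. The proof works either way.

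**Theorem 5.** *For programs over signals with local variables and parameters, existence of a bare or anchored certificate is undecidable. This holds without streams, for the fixed property φ₁ = □(z → ○e), and for programs that satisfy it.*

*Proof.* Given a deterministic two-counter machine, add a third counter that counts its steps. Let every control state record the parity of that counter. If the machine halts from zero counters, it reaches finitely many configurations. Otherwise the third counter takes every value.

Call a trace *bad* if it violates φ₁. On a bad trace, let a signal x denote the number time(z) − time(x). Declare

```
zero(x)   :– now z then (now x then skip else tell(e))
             else now x then tell(e) else zero(x)
succ(x,y) :– now y then tell(e) else now z then tell(e)
             else now x then tell(y) else succ(x,y)
```

Let E(zero(x)) consist of the bad traces with time(x) = time(z). Let E(succ(x,y)) consist of those with time(x)+1 = time(y) ≤ time(z). On bad traces, these sets solve the two declarations exactly. By induction on time(z), every S with D_S → S contains them.

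For each control state q, introduce a process p_q(x₁,x₂,x₃). Let [A] tell e if one of z, x₁, x₂, x₃ has fired, and behave as A otherwise. The initial state has the declaration with body [zero(x₁) ∥ zero(x₂) ∥ zero(x₃)]. Each instruction from q′ to q on counter 1 gives p_q a declaration with body

```
[∃y (succ(x1,y) ∥ p_q′(y,x2,x3))]     for an increment
[∃y (succ(y,x1) ∥ p_q′(y,x2,x3))]     for a decrement
[zero(x1) ∥ p_q′(x1,x2,x3)]           for a zero test
```

The other counters are treated alike. For each q of even parity and q′ of odd parity, declare

```
main :– now z then tell(e)
        else ∃x1,x2,y1,y2,x3 (p_q(x1,x2,x3) ∥ p_q′(y1,y2,x3))
```

Let E(p_q) be the set of bad traces on which the parameters denote a reachable configuration with state q. Let E(main) be empty.

On a bad trace, calls occur only when time(z) ≥ 1, and they are evaluated on a bad suffix. The guard [·] ensures that passing to this suffix preserves the numbers denoted by x₁, x₂, x₃. Each declaration of p_q thus derives only reachable configurations. Also, x₃ cannot denote a number of both parities. Hence D_E ⊆ E on bad traces.

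By induction on time(z), Beh ⊆ E on bad traces, so the program satisfies φ₁.

Suppose that the machine halts. Then each E(p) is a finite union of sets given by fixed differences and comparisons of firing times. By (F1) it is given by a formula, and φ₁ ∨ E(p) is an anchored certificate.

Suppose that it does not halt, and let S be formulas with D_S → S. Consider consistent traces on which e never fires. By induction on the run, for each reachable configuration (q,c₁,c₂,c₃) and all large s, the formula S(p_q) holds when time(z) = s and time(xᵢ) = s − cᵢ.

For b ∈ {0,1}, let R_b(s,c) say that S(p_q) holds with time(x₃) = s and time(z) = s+c, for some q of parity b and some firing times of x₁, x₂. As a relation between s and s+c, this is first-order definable in (ℕ,<). By quantifier elimination for discrete orders, there is N such that the truth value of each R_b is constant for s, c ≥ N.

For every c of parity b, R_b(s,c) holds for all large s. Hence R₀(N,N) and R₁(N,N) both hold. Delay both witnesses by one instant and use them for the hidden variables of main. This puts a bad trace with time(z) = 2N+1 in S(main), so S is not a certificate. ∎

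## 7 Conclusions and Future Work

The tableau of [1,2] checks a specification supplied by the user. For flat programs over decidable entailment, we have shown that the search for the specification can be automated as well. The outcome is either a certificate or an obstruction showing that no certificate exists.

That LTL cannot count is classical [14]. The completeness of compositional proof rules has been studied for its own sake [15], whereas we decide provability for a given program. Saturation originates with Henckell [5]. Place and Zeitoun [6] extended it to infinite words, building on Wilke [8]. Colcombet, van Gool and Morvan [7] gave the formulation in ordered monoids that Lemma 4 adapts. What we add is the construction of *inductive* approximants, and the proof that saturation remains exact for maps that do not preserve unions.

Bounding nested iteration by a rank follows an idea used for distance automata [10]. Exponential versions of the construction of [11] also appear in [12], for query rewriting. The reduction in Section 6, in which halting makes the invariant finite, follows the pattern of Monniaux [13].

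We do not know the optimal size of certificates, and those of Lemma 4 are very large. It also remains to find restricted uses of hiding that preserve decidability, and to treat a proof rule that is sound for liveness properties.
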